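\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage{hyperref}

\def\Tr{\mathrm{Tr}\,}
\def\diag{\mathrm{diag}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\K{\mathcal{K}}
\def\G{\mathcal{G}}
\def\Ly{\mathcal{L}}
\def\Fi{\mathcal{F}}
\def\Qh{\hat{Q}}
\def\Rh{\hat{R}}
\newcommand{\I}{\bm{I}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{Stability and Divergence of Slowly Adapting Kalman Filters\\ with no Upper Bound on the Noise Covariance Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies adaptive Kalman filters whose noise covariance estimates are driven by their own innovations and are bounded below but not above. The system is linear and uniformly detectable, and the noise is a sub-Gaussian martingale difference. The adaptation rules form a class that contains positive definite recursive versions of the Sage--Husa, Mohamed--Schwarz and variational Bayes updates. Suppose that the estimates are diagonal, or lie in a polyhedral cone, and that the system matrices take finitely many values or are analytic and quasi-periodic. Then, for small step sizes, the mean square error is shown to stay bounded from every initial condition. For square summable step sizes the filter is also exponentially stable almost surely. No projection, excitation or identifiability is needed. The same conclusions hold for full covariance matrices on observable time-invariant systems with one output. They fail for full matrices in general: on a stable, uniformly observable, periodic system with two states, the usual process noise update is proved to diverge almost surely for arbitrarily small step sizes, whenever its initial value is not diagonal.
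\end{abstract}

\section{Introduction}\label{sec:intro}

A Kalman filter~\cite{kalman} must be supplied with the covariance matrices $Q$ and $R$ of the process and measurement noise. These are seldom known, and an adaptive Kalman filter (AKF) replaces them by running estimates. The first requirement on such a filter is that the adaptation does not destroy its stability.

Covariance estimators are either feedback-free or of feedback type~\cite{survey}. Feedback-free methods, such as the measurement difference approach~\cite{mda}, never look at the state estimate. Feedback methods average quadratic functions of the innovations of the filter that they tune. They include the rules of Sage and Husa~\cite{sage}, Myers and Tapley~\cite{myers}, Mohamed and Schwarz~\cite{mohamed} and Akhlaghi et al.~\cite{akhlaghi}, and the variational Bayes filters of S\"arkk\"a and coauthors~\cite{sarkka09,sarkka13}. These methods are simple and widely used, but they close a loop. Large errors produce large covariance estimates, and these may produce still larger errors.

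The classical stability theory~\cite{anderson} applies when the estimates are bounded above and below. Dong et al.~\cite{dong} prove mean square stability of a variational filter whose estimates are confined in this way. An upper bound, however, requires knowledge of the noise level that the filter is meant to learn. Other work treats the equilibria of a diagonal process noise rule~\cite{pezzella}, the covariance of a filter that inflates $R$ by the current innovation~\cite{reimann}, and specially designed inflation for ensemble filters with dissipative signals~\cite{tong}. To our knowledge, stability of the feedback rules above, without an upper bound, has not been proved for general multivariable plants.

Moghe, Akella and Zanetti~\cite{moghe} proposed a simple principle. They keep a feedback-free estimate symmetric and positive definite (SPD), with eigenvalues above a floor $\epsilon$, and infer from this property alone that the AKF is exponentially stable, whether or not the estimate converges. If this inference were valid in general, a floor would stabilize the feedback methods too. This raises the question of when a floor is enough.

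In this paper, the answer is shown to depend on the set in which the estimates move. The results concern uniformly detectable systems with sub-Gaussian martingale difference noise, and rules that average with a small step size and have a floor (Definition~\ref{def:rule}).
\begin{itemize}
\item \emph{Diagonal adaptation is stable.} If the estimates are diagonal, or lie in any polyhedral cone, the error has bounded moments up to an order inversely proportional to the limiting step size (Theorem~\ref{thm:main}). Both $Q$ and $R$ may be adapted, their condition numbers are unrestricted, and the plant may be unstable. The time variation must be \emph{tame} (Definition~\ref{def:tame}). This includes all time-invariant and periodic systems and all switching sequences among finitely many models.
\item \emph{Full matrix adaptation is stable} on every observable time-invariant system with one output (Theorem~\ref{thm:main}).
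\item \emph{Full matrix adaptation can diverge otherwise.} On an explicit stable and uniformly observable periodic system, the usual update of $Q$, with a floor and a non-diagonal initial value, diverges with probability one, however small its step size (Theorem~\ref{thm:div}).
\end{itemize}
The last result shows that uniformly positive definite estimates do not by themselves imply stability. It does not show that the particular feedback-free filter of~\cite{moghe} diverges.

The classical bounds allow a filter tuned with covariances of size $\tau$ to have a squared error of order $\tau$, which is too weak to close the loop. The main step is to improve this to $o(\tau)$ on average. It is inspired by the theorem of Stewart~\cite{stewart} and Todd~\cite{todd} that least squares solutions are bounded uniformly over all diagonal weights. Their constant depends on the horizon, and the Kalman filter also carries a non-diagonal prior covariance, so a separate argument is needed. The loop is then closed by a drift argument in the manner of Hajek~\cite{hajek}. The divergence comes from a spurious cross-covariance, as does the divergence of ensemble filters found by Kelly, Majda and Tong~\cite{kelly}.

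Section~\ref{sec:akf} describes the filter and the adaptation rules. The noise gain of a filter with frozen covariances is bounded in Section~\ref{sec:gain}, and stability is proved in Section~\ref{sec:stab}. Section~\ref{sec:div} gives the divergent example, and Section~\ref{sec:conc} lists what remains open.

\noindent\textit{Notation:} The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$, the identity matrix is $\I$, and $\preceq$ is the semidefinite order. Conditional expectation given $\Fi_t$ is $\E_t$. The upper density of $\mathcal{B}\subset\mathbb{N}$ means $\limsup_{L\to\infty}\sup_t \#(\mathcal{B}\cap[t,t+L))/L$. The letters $C,c$ denote positive constants that may change from line to line. They depend only on the system and on the constants $\sigma,\epsilon,a,b$ below, and never on a window length.

\section{Adaptive Filter Formulation}\label{sec:akf}

\subsection{Problem Formulation}

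The system is
\begin{equation}\label{eq:sys}
x_k=F_kx_{k-1}+w_k,\qquad y_k=H_kx_k+v_k,\qquad k\ge1,
\end{equation}
wherein $x_k\in\R^n$, $y_k\in\R^p$, and $\xi_k=(w_k,v_k)\in\R^m$ with $m=n+p$. A known input cancels from the estimation error and is omitted. All initial values are deterministic; a sub-Gaussian random part of $x_0$ can be absorbed in $w_1$. The next two assumptions hold throughout.

\begin{assum}\label{as:det}
The matrices $F_k,H_k$ are deterministic and bounded. There are bounded gains $K_k^\circ$ and $\rho\in(0,1)$ such that every product of $j$ consecutive matrices $(\I-K_k^\circ H_k)F_k$ has norm at most $C\rho^j$.
\end{assum}

This is uniform detectability, and it follows from uniform observability~\cite{anderson}.

\begin{assum}\label{as:noise}
The noise is adapted to a filtration $(\Fi_k)$, with $\E_{k-1}\xi_k=0$ and $\E_{k-1}\exp(|\xi_k|^2/\sigma^2)\le2$.
\end{assum}

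In particular, $\E_{k-1}|\xi_k|^2\le\sigma^2$. The true covariances may vary in time and need not have the structure assumed by the filter.

\begin{defn}\label{def:tame}
The system is tame if the following holds for every $k$ and every polynomial $f$. Writing $f_t$ for $f$ evaluated at the entries of $F_{t+1},H_{t+1},\ldots,F_{t+k},H_{t+k}$, the upper density of $\{t:0<|f_t|<\delta\}$ tends to zero as $\delta\to0$.
\end{defn}

If $(F_k,H_k)$ takes finitely many values, this set is empty for small $\delta$. The system is also tame if $(F_k,H_k)$ is a real analytic function of a point $k\omega$ on a torus. Indeed, on each component of the closure of the orbit, $f$ vanishes either identically or on a null set. By unique ergodicity, the upper density of the visits to a closed set is at most its Haar measure.

\subsection{Adaptive Kalman Filter}

Given $P_0\succ0$ and SPD estimates $\Theta_k=\diag(\Qh_k,\Rh_k)$, the filter is
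\begin{equation}\label{eq:akf}
\begin{aligned}
P_k^-&=F_kP_{k-1}F_k^T+\Qh_k, & S_k&=H_kP_k^-H_k^T+\Rh_k, & K_k&=P_k^-H_k^TS_k^{-1},\\
\nu_k&=y_k-H_kF_k\hat{x}_{k-1}, & \hat{x}_k&=F_k\hat{x}_{k-1}+K_k\nu_k, & P_k&=P_k^--K_kS_kK_k^T .
\end{aligned}
\end{equation}
The following quantities are used throughout:
\[
e_k=x_k-\hat{x}_k,\qquad d_k=K_k\nu_k,\qquad s_k=(\nu_k,d_k),\qquad V_k=e_k^TP_k^{-1}e_k,\qquad N_k=\nu_k^TS_k^{-1}\nu_k .
\]
A covariance is called \emph{nominal} if it is computed as though the initial error and the noises were independent, with the covariances given to the filter. Identities between nominal covariances are algebraic. They therefore hold on each sample path, even when $\Theta_k$ depends on the data.

\begin{lem}\label{lm:basic}
For any sequence $\Theta_k\succeq\I$, any values of the noise, and $k>t$,
\begin{gather}
|\nu_k|^2\le\|S_k\|N_k,\qquad |d_k|^2\le\|P_k^-\|N_k,\label{eq:sN}\\
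V_k+N_k\le V_{k-1}+|\xi_k|^2,\label{eq:energy}\\
V_k\le\Big(1-\frac{c}{1+\|P_{k-1}\|}\Big)V_{k-1}+2|\xi_k|^2,\label{eq:contract}\\
\|P_k\|\le C\Big(\rho^{k-t}\|P_t\|+\sum_{j=t+1}^k\rho^{k-j}\|\Theta_j\|\Big),\label{eq:Pbound}\\
|e_k|^2\le C\Big(\rho^{k-t}|e_t|^2+\sum_{j=t+1}^k\rho^{k-j}(|s_j|^2+|\xi_j|^2)\Big).\label{eq:ebound}
\end{gather}
\end{lem}
\begin{proof}
Eq.~\eqref{eq:sN} follows from $K_kS_kK_k^T\preceq P_k^-$. Let $e^-=F_ke_{k-1}+w_k$. The pair $(e_k,\nu_k)$ is an invertible linear function of $(e^-,v_k)$ with nominal covariance $\diag(P_k,S_k)$. Hence
\[
V_k+N_k=(e^-)^T(P_k^-)^{-1}e^-+v_k^T\Rh_k^{-1}v_k .
\]
If $M\succ0$ and $M\succeq A_1A_1^T+A_2A_2^T$, then $z=A_1z_1+A_2z_2$ satisfies $z^TM^{-1}z\le|z_1|^2+|z_2|^2$. Applied to $P_k^-\succeq F_kP_{k-1}F_k^T+\I$, this gives Eq.~\eqref{eq:energy}. Applied to $P_k^-\succeq(1+\theta)F_kP_{k-1}F_k^T+\I/2$, with $\theta=1/(2+2\|F_kP_{k-1}F_k^T\|)$, it gives Eq.~\eqref{eq:contract}. The matrix $P_k$ is at most the nominal error covariance obtained with the gains $K_k^\circ$, which gives Eq.~\eqref{eq:Pbound}. Finally, iterating $e_k=(\I-K_k^\circ H_k)e^-+K_k^\circ(\nu_k-v_k)-d_k$ gives Eq.~\eqref{eq:ebound}.
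\end{proof}

\subsection{Covariance Matrix Estimation}

The step sizes are deterministic and satisfy
\begin{equation}\label{eq:steps}
0<\gamma_k<1,\qquad 0\le\gamma_{k+1}^{-1}-\gamma_k^{-1}\le1 .
\end{equation}
Their limit is denoted by $\gamma_\infty$. Examples are constant steps, $\gamma_k=1/(k+1)$, and the fading memory weights $(1-\vartheta)/(1-\vartheta^{k+1})$ with $0<\vartheta<1$. Let $\K$ be a set of block diagonal matrices $\Theta\succeq\epsilon\I$, wherein $\epsilon>0$.

\begin{defn}\label{def:rule}
An adapted sequence $\Theta_k\in\K$ is admissible if each $\Theta_k$ has finite moments of all orders and there are constants $a\in(0,1]$, $b\ge1$ and $k_0$ such that, for $k\ge k_0$,
\begin{align}
\Theta_k&\succeq(1-\gamma_k)\Theta_{k-1},\label{eq:A1}\\
\Tr\Theta_k&\le(1-a\gamma_k)\Tr\Theta_{k-1}+b\gamma_k(1+|s_{k-1}|^2+|s_k|^2),\label{eq:A2}\\
\Tr\Qh_k&\le b\,(\Tr\Theta_{k-1}+\gamma_k|s_{k-1}|^2).\label{eq:A3}
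\end{align}
\end{defn}

The moments are not assumed to be bounded in $k$, and the feedback strength $b/a$ may be arbitrarily large. The main examples start from $\Theta_0\succeq\epsilon\I$ and read
\begin{align}
\Qh_k&=(1-\gamma_k)\Qh_{k-1}+\gamma_k\big(\epsilon\I+\mathcal{D}(d_{k-1}d_{k-1}^T)\big),\label{eq:Qrule}\\
\Rh_k&=(1-\gamma_k)\Rh_{k-1}+\gamma_k\big(\epsilon\I+\mathcal{D}(Z_j)\big),\qquad j=k-1\ \text{ or }\ j=k.\label{eq:Rrule}
\end{align}
Here $d_0=0$ and $Z_0=0$, the map $\mathcal{D}$ is the identity or takes the diagonal part, and $Z_j$ is one of
\[
\nu_j\nu_j^T,\qquad \big[\mathcal{D}(\nu_j\nu_j^T-H_jP_j^-H_j^T)\big]_+,\qquad (\nu_j-H_jd_j)(\nu_j-H_jd_j)^T+H_jP_jH_j^T ,
\]
wherein $[\cdot]_+$ is the positive semidefinite part. Either matrix may instead be held constant.

Apart from the floor, Eq.~\eqref{eq:Qrule} is the recursive form~\cite{akhlaghi} of the rule in~\cite{mohamed}. It is also the Sage--Husa rule without its indefinite correction term. The first two choices of $Z_j$ are the Sage--Husa rule for $R$ with the negative term dropped or clipped. The third is the residual rule of~\cite{mohamed}. With $j=k$, it is the fixed point equation of the variational Bayes filter~\cite{sarkka09,sarkka13}, and any measurable SPD solution may be used.

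\begin{prop}\label{prop:rules}
If $\gamma_\infty<1-\sqrt{\rho}$, all these rules are admissible. The constants $a,b$ depend only on the system, on $\epsilon$, and on any matrix that is held constant.
\end{prop}
\begin{proof}
The floor and Eqs.~\eqref{eq:A1} and~\eqref{eq:A3} are immediate. Finiteness of the moments follows by induction from
\begin{equation}\label{eq:finite}
|\nu_k|\le C(|e_{k-1}|+|\xi_k|),\qquad |d_k|\le C\|P_k^-\||\nu_k|,\qquad P_k\preceq P_k^- .
\end{equation}
For the first two choices, $\Tr Z_j\le|\nu_j|^2$, so Eq.~\eqref{eq:A2} holds with $a=1$. For the third, Eqs.~\eqref{eq:Pbound} and~\eqref{eq:A1} give $\|S_j\|\le C\,\Tr\Theta_j$ after a deterministic time. Hence, with $c\le1/2$,
\[
\Tr(H_jP_jH_j^T)=\Tr\Rh_j-\Tr(\Rh_jS_j^{-1}\Rh_j)\le\Tr\Rh_j-c\frac{(\Tr\Rh_j)^2}{\Tr\Theta_j}\le(1-c)\Tr\Theta_j .
\]
This gives Eq.~\eqref{eq:A2} if $j=k-1$. If $j=k$, move the term to the left side and use $(1-\gamma)/(1-\gamma+c\gamma)\le1-c\gamma$.
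\end{proof}

The structural hypothesis of the stability theorem is the following.

\begin{assum}\label{as:struct}
One of the following holds.
\begin{enumerate}
\item[(i)] The system is tame, and there are fixed vectors $g_1,\ldots,g_{l_0}\in\R^m$ such that every $\Theta\in\K$ has the form $\sum_l\theta_lg_lg_l^T$ with all $\theta_l\ge0$.
\item[(ii)] The system is time-invariant and observable, and $p=1$.
\end{enumerate}
\end{assum}

Case (i) covers diagonal matrices and any finite family of positive semidefinite variance components. Dividing $P_0$ and every $\Theta_k$ by $\epsilon$ leaves the gains unchanged and only alters $b$. From now on $\epsilon=1$.

\section{Noise Gain of a Frozen Filter}\label{sec:gain}

\subsection{Elementary bounds}

A \emph{frozen filter} runs Eq.~\eqref{eq:akf} from time $t$, with initial covariance $P\succ0$ and a constant $\Theta\in\K$. Its variables carry a bar. For zero initial error and white noise of covariance $\I$, define
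\[
\G(t,L,P,\Theta)=\sum_{k=t+1}^{t+L}\E|\bar{s}_k|^2,\qquad
\bar{\G}(L)=\limsup_{\tau\to\infty}\ \sup_{t,\ P\preceq\tau\I,\ \Theta\preceq\tau\I}\frac{\G(t,L,P,\Theta)}{\tau}.
\]
The gain $\G$ is the sum of the contributions of the noises at the individual times. Let $P\preceq\tau\I$ and $\Theta\preceq\tau\I$. Lemma~\ref{lm:basic} gives $\|\bar{P}_k\|\le C(\|\Theta\|+\rho^{k-t}\tau)$ and $|\bar{s}_k|^2\le C(\|\Theta\|+\rho^{k-t}\tau)\bar{N}_k$. The true covariances are at most the nominal ones, so $\E\bar{N}_k\le p$ and $\E\bar{V}_k\le n$. With Eq.~\eqref{eq:energy}, this yields three facts.
\begin{enumerate}
\item[(G1)] $\G\le C(L\|\Theta\|+\tau)$.
\item[(G2)] The noise at any single time contributes at most $C\tau$ to $\G$.
\item[(G3)] The noises up to time $k$ together contribute at most $C\tau$ to the sum of all terms after time $k$.
\end{enumerate}

\subsection{Sublinear growth of the gain}

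By (G1), $\bar{\G}(L)\le CL$. The next result improves on this bound.

\begin{prop}\label{prop:gain}
Under Assumption~\ref{as:struct}, $\bar{\G}(L)/L\to0$ as $L\to\infty$.
\end{prop}
\begin{proof}
\emph{Step 1: coefficients of the error.} For $\lambda\in\R^n$, consider the sequences $h=(h_1,\ldots,h_k)$, with $h_j=(\mu_j,\pi_j)\in\R^n\times\R^p$, that satisfy
\begin{equation}\label{eq:dual}
\mu_k=\lambda+H_{t+k}^T\pi_k,\qquad \mu_j=F_{t+j+1}^T\mu_{j+1}+H_{t+j}^T\pi_j\quad(j<k).
\end{equation}
Put $\phi(h)=F_{t+1}^T\mu_1$. Then
\[
\lambda^Tx_{t+k}+\sum_j\pi_j^Ty_{t+j}=\phi(h)^Tx_t+\sum_jh_j^T\xi_{t+j}.
\]
Taking $\hat{x}_t=0$, the error $\lambda^T\bar{e}_{t+k}$ has this form. Its coefficients $h^{k,\lambda}$ minimize the nominal variance $\phi(h)^TP\phi(h)+\sum_jh_j^T\Theta h_j$, and the minimum is $\lambda^T\bar{P}_{t+k}\lambda$. For coordinate vectors $\lambda$, it follows that
\begin{equation}\label{eq:opt}
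\sum_j(h_j^{k,\lambda})^T\Theta h_j^{k,\lambda}\le C\tau,\qquad \sum_j(h_j^{k,\lambda})^T\Theta h_j=0,
\end{equation}
wherein $h$ is any solution of Eq.~\eqref{eq:dual} with $\lambda=0$ and $\phi(h)=0$. These $h$ are the measurement differences, that is, the combinations of measurements from which the state cancels.

\emph{Step 2: a claim about short windows.} Fix $\eta\in(0,1)$. In case (i), for $\mathcal{I}\subset\{1,\ldots,l_0\}$, let $\mathcal{A}(t,k,\mathcal{I})$ be the matrix of the homogeneous linear system
\[
\text{Eq.~\eqref{eq:dual} with }\lambda=0,\qquad \phi(h)=0,\qquad g_l^Th_j=0\quad(l\in\mathcal{I},\ j\le k).
\]
Let $\mathcal{B}_k$ be the set of $t$ for which a minor of one of these matrices has modulus in $(0,\delta_k)$. By tameness, $\delta_k>0$ can be chosen so that $\mathcal{B}_k$ has upper density at most $\eta2^{-k}$. In case (ii), let $\mathcal{B}_k$ be empty.

We claim that there are $L_0$ and $\tau_0$ with the following property. If $t\notin\mathcal{B}_1\cup\cdots\cup\mathcal{B}_{L_0}$, $\tau\ge\tau_0$, $P\preceq\tau\I$ and $\Theta\preceq\tau\I$, then
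\begin{equation}\label{eq:claim}
\G(t,\ell,P,\Theta)\le\eta\ell\tau\qquad\text{for some integer }\ell\in[1/\eta,L_0].
\end{equation}
Suppose not, and take a counterexample $(t_i,P_i,\Theta_i,\tau_i)$ for each $L_0=\tau_0=i$. By Eq.~\eqref{eq:opt} and a diagonal argument, we may assume that $F_{t_i+j}$ and $H_{t_i+j}$ converge for each $j$, and that $h^{k,\lambda}/\sqrt{\tau_i}\to z^{k,\lambda}$ for each $k$ and $\lambda$. Each $z^{k,\lambda}$ solves Eq.~\eqref{eq:dual} for the limiting matrices with $\lambda$ replaced by $0$. Extend it by zero for $j>k$. By (G1), a bounded subsequence of $\Theta_i$ would satisfy Eq.~\eqref{eq:claim}, so $\|\Theta_i\|\to\infty$.

It suffices to prove that
\begin{equation}\label{eq:tight}
\lim_{j_0\to\infty}\ \sup_{k,\lambda}\ \sum_{j>j_0}|z_j^{k,\lambda}|^2=0 .
\end{equation}
Indeed, choose $j_0$ so that the supremum is at most $\eta'$. The first $j_0$ noises contribute at most $Cj_0\tau_i$ to $\G$, by (G2). The other noises contribute at most $(n\eta'+o(1))\tau_i$ to each $\E|\bar{e}_k|^2$, and $|\bar{s}_k|\le C(|\bar{e}_k|+|\bar{e}_{k-1}|+|\xi_k|)$. Thus $\limsup_i\G/\tau_i\le C(j_0+\eta'\ell)$ for every fixed $\ell$. This is less than $\eta\ell$ if $\eta'$ is small and then $\ell$ is large, which is a contradiction.

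\emph{Step 3: proof of Eq.~\eqref{eq:tight} in case (i).} Write $\Theta_i=\sum_l\theta_{l,i}g_lg_l^T$, and assume that each $\theta_{l,i}$ has a limit $\theta_l\in[0,\infty]$. Define
\[
\mathcal{I}=\{l:\theta_l=\infty\},\qquad \mathbb{U}=\{g_l:l\in\mathcal{I}\}^\perp,\qquad \Theta_\infty=\sum_{l\notin\mathcal{I}}\theta_lg_lg_l^T .
\]
For $\zeta\in\mathbb{U}$ we have $\zeta^T\Theta_\infty\zeta=\lim\zeta^T\Theta_i\zeta\ge|\zeta|^2$. So $\sum_jz_j^T\Theta_\infty h_j$ is an inner product on $\ell^2(\mathbb{N};\mathbb{U})$, equivalent to the usual one. By the first part of Eq.~\eqref{eq:opt}, the $z^{k,\lambda}$ form a bounded subset of this space.

Let $T_k$ be the space of $\mathbb{U}$-valued solutions of the limiting Eq.~\eqref{eq:dual} with $\lambda=0$, extended by zero. Then $z^{k,\lambda}\in T_k\subset T_{k+1}$. Let $h\in T_k\cap\ker\phi$. For $i\ge k$, each minor of $\mathcal{A}(t_i,k,\mathcal{I})$ is zero or has modulus at least $\delta_k$. These matrices therefore eventually have the rank of their limit, and $h$ is a limit of vectors $h^{(i)}$ in their kernels. As $h_j^{(i)}\in\mathbb{U}$, the unbounded weights drop out exactly:
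\[
\Theta_ih_j^{(i)}=\sum_{l\notin\mathcal{I}}\theta_{l,i}g_lg_l^Th_j^{(i)}\longrightarrow\Theta_\infty h_j .
\]
The second part of Eq.~\eqref{eq:opt}, divided by $\sqrt{\tau_i}$, now shows that $z^{k,\lambda}$ is orthogonal to $T_k\cap\ker\phi$.

Let $T$ be the closure of $\bigcup_kT_k$ and let $\Pi_k$ be the orthogonal projection onto $T_k$. Let $W\subset T$ be spanned by the Riesz representers of the $n$ components of $\phi$. The orthogonal complement of $T_k\cap\ker\phi$ in $T_k$ is $\Pi_kW$, so $z^{k,\lambda}\in\Pi_kW$. Since $W$ is finite dimensional, $\Pi_k$ tends to the identity uniformly on its unit ball. The distance from the bounded sequence $z^{k,\lambda}$ to $W$ thus tends to zero. The sequence is relatively compact in $\ell^2$, which proves Eq.~\eqref{eq:tight}.

\emph{Step 4: proof of Eq.~\eqref{eq:tight} in case (ii).} Assume that $\Theta_i/\|\Theta_i\|\to\diag(Q_\infty,R_\infty)\ne0$. By Eq.~\eqref{eq:opt}, this limit annihilates every $z_j^{k,\lambda}=(\mu_j,\pi_j)$. If all $\pi_j$ vanish, then $z^{k,\lambda}=0$. Otherwise $R_\infty=0$, and some $g\ne0$ in the range of $Q_\infty$ is orthogonal to all $\mu_j$. Let $j$ be the last index with $\pi_j\ne0$. By observability, there is a least $l\le n-1$ with $HF^lg\ne0$. If $j>l$, Eq.~\eqref{eq:dual} gives $g^T\mu_{j-l}=(HF^lg)\pi_j\ne0$, which is impossible. So $z^{k,\lambda}$ is supported on the first $n-1$ indices. This completes the proof of the claim.

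\emph{Step 5: long windows.} Cut a window of length $L$ into consecutive blocks. If the current time lies in $\mathcal{B}_1\cup\cdots\cup\mathcal{B}_{L_0}$, or fewer than $L_0$ steps remain, take a block of length one. Otherwise take the length $\ell$ given by Eq.~\eqref{eq:claim}, applied to the current frozen covariance with $C\tau$ in place of $\tau$.

For large $L$, there are at most $2\eta L+L_0$ blocks of the first kind, and each contributes at most $C\tau$ by (G2). The noise in a block of the second kind contributes at most $C\eta\ell\tau$ inside the block. By (G3), it contributes at most $C\tau\le C\eta\ell\tau$ afterwards. Hence $\bar{\G}(L)\le C(\eta L+L_0)$ for large $L$, and $\eta$ was arbitrary.
\end{proof}

\begin{rem}
Neither hypothesis of case (i) can be dropped from Proposition~\ref{prop:gain}. Take $F_k=0$ and $\Rh=1$. If $H=[0\ \ 1]$ and $\Qh=\I+gg^T$ with $g=(\sqrt{\tau},1)$, the first entry of the Kalman gain is $\sqrt{\tau}/3$. If $n=1$, $H_k=k^{-1/2}$ and $\Qh=\tau$, the gain near time $\tau$ is about $\sqrt{\tau}/2$. In both cases $\bar{\G}(L)\ge cL$.
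\end{rem}

\section{Stability Analysis}\label{sec:stab}

In this section, $\Theta_k$ is admissible and Assumption~\ref{as:struct} holds. Proposition~\ref{prop:gain} cannot be applied directly, because the gains depend on the noise and the memory of the filter may be much longer than $1/\gamma_k$. The comparison with a frozen filter is therefore made inside a Lyapunov function.

\subsection{Growth of the noise covariance estimates}

Suppose that $t_0\ge k_0$ satisfies $\gamma_{t_0}\le\min(1/2,1-\sqrt{\rho})$. Define the envelope
\begin{equation}\label{eq:tau}
\tau_{t_0}=\Tr\Theta_{t_0}+2b|s_{t_0}|^2+\|P_{t_0}\|+|e_{t_0}|^2,\qquad
\tau_k=(1-a\gamma_k)\tau_{k-1}+3b\gamma_k(1+|s_k|^2+|\xi_k|^2).
\end{equation}

\begin{lem}\label{lm:env}
For $k\ge t_0$, we have $1\le\Tr\Theta_k\le\tau_k$ and $\|P_k\|\le C\tau_k$. For $k>t_0$,
\begin{equation}\label{eq:growth}
\log(\tau_k/\tau_{k-1})\le C\gamma_k(1+N_k+|\xi_k|^2).
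\end{equation}
\end{lem}
\begin{proof}
Since $\gamma_k\le2(1-a\gamma_k)\gamma_{k-1}$, Eq.~\eqref{eq:A2} gives $\Tr\Theta_k+2b\gamma_k|s_k|^2\le\tau_k$ by induction. Also $\tau_j\le\rho^{-(k-j)/2}\tau_k$ for $j\le k$. Eqs.~\eqref{eq:Pbound} and~\eqref{eq:ebound} then give $\|P_k\|+\gamma_k|e_k|^2\le C\tau_k$, and Eq.~\eqref{eq:A3} gives $\|P_k^-\|\le C\tau_{k-1}$.

Put $\chi=\gamma_k(1+N_k+|\xi_k|^2)$. We have $|d_k|^2\le C\tau_{k-1}N_k$ and $\gamma_k|\nu_k|^2\le C(\tau_{k-1}+\gamma_k|\xi_k|^2)$, so $\tau_k\le C(1+\chi)\tau_{k-1}$. Eq.~\eqref{eq:sN} now gives $|\nu_k|^2\le C(1+\chi)\tau_{k-1}N_k$. Substituting in Eq.~\eqref{eq:tau} yields $\tau_k/\tau_{k-1}\le1+C\chi(1+\chi)$, whose logarithm is at most $C\chi$.
\end{proof}

For constants $A,B\ge1$, the Lyapunov function is
\begin{equation}\label{eq:lyap}
\Ly_t=\log\tau_t+\gamma_t(AV_t+B\Psi_t),\qquad \Psi_t=m\log\tau_t-\log\det\Theta_t\in[0,m\log\tau_t].
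\end{equation}
The term $V_t$ pays for the error inherited from earlier windows. The term $\Psi_t$ pays for the windows in which $\Theta_k$ moves far in the affine invariant geometry of SPD matrices.

\begin{prop}\label{prop:drift}
There are constants $L,A,B,\gamma_*,\Ly_*,C_1$, depending only on the system, $\K$, $a$, $b$ and $\sigma$, with the following property. If $\gamma_{t_0}\le\gamma_*$, $t\ge t_0$ and $\xi=(\xi_{t+1},\ldots,\xi_{t+L})$, there is a random variable $\Xi$ such that
\[
\Ly_{t+L}\le\Ly_t+\gamma_t\Xi,\qquad |\Xi|\le C_1(1+|\xi|^2),\qquad \E_t\Xi\le-1\ \text{ on }\{\Ly_t>\Ly_*\}.
\]
\end{prop}
\begin{proof}
The constants are chosen in the order $A,L,B,\gamma_*$. Take $L\ge4$, put $\eta=L^{-2}$, and require $2L\gamma_*\le\eta$, $2BmL\gamma_*\le1$ and $\gamma_*\le1-\sqrt\rho$. Write $\gamma,\tau,V,\Theta,P$ for the values at time $t$. Sums run over $t<k\le t+L$. In this window, $\gamma/2\le\gamma_k\le\gamma$ and $\tau_k\ge\tau/2$. Let $V'=V_{t+L}$, $N=\sum N_k$, $J=\log(\tau_{t+L}/\tau)$, and
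\[
\Lambda=\log\det\Theta_{t+L}-\log\det\Theta-m\sum\log(1-\gamma_k).
\]
By Eq.~\eqref{eq:A1}, the matrices $\Theta_k/\prod_{j=t+1}^k(1-\gamma_j)$ increase with $k$. Their eigenvalues relative to $\Theta$ are at least one and have product at most $e^\Lambda$. Thus $\Lambda\ge0$ and
\begin{equation}\label{eq:close}
e^{-\eta}\Theta\preceq\Theta_k\preceq e^{\Lambda}\Theta .
\end{equation}
Moreover, $\Psi_{t+L}-\Psi_t\le mJ-\Lambda+2mL\gamma$. Since the step sizes do not increase,
\begin{equation}\label{eq:Delta}
\Delta:=\frac{\Ly_{t+L}-\Ly_t}{\gamma}\le1+(1+\gamma Bm)\frac{J}{\gamma}+A(V'-V)-B\Lambda,
\end{equation}
wherein $1\le1+\gamma Bm\le2$.

\emph{Step 1: a bound valid on every window.} By Eq.~\eqref{eq:growth}, the term containing $J$ is at most $C_0(L+N+|\xi|^2)$, with $C_0$ independent of $A,L,B$. By Lemma~\ref{lm:basic}, $N+V'-V\le|\xi|^2$ and $V'-V\le-cV/\tau+2|\xi|^2$. For $A\ge2C_0$, applying each inequality to half of $A(V'-V)$ gives
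\begin{equation}\label{eq:crude}
\Delta\le CA(L+|\xi|^2)-cV/\tau-B\Lambda .
\end{equation}

\emph{Step 2: comparison with the frozen filter.} Run the frozen filter with the $\Fi_t$-measurable data $(\hat{x}_t,P,\Theta)$ on the same measurements. Put $z=z_e+z_\xi$, with $z_e=(e_t,0)$ and $z_\xi=(0,\xi)$. The nominal covariances of $z$ for the two filters are
\[
\Sigma=\diag(P,\Theta_{t+1},\ldots,\Theta_{t+L}),\qquad \bar{\Sigma}=\diag(P,\Theta,\ldots,\Theta).
\]
In this proof, inner products and the norm $\|\cdot\|$ of such vectors are taken with the weight $\bar{\Sigma}^{-1}$. Thus $\|z_e\|^2=V$ and $\|z_\xi\|\le|\xi|$.

Let $Yz$ and $X_kz$ be the deviations of the stacked measurements and of $x_k$ from their noise-free predictions based on $\hat{x}_t$. Put $X=X_{t+L}$. The innovations are an invertible linear function of $Yz$. Together with $e_{t+L}$, they are an invertible linear function of $(Yz,Xz)$, with block diagonal nominal covariance. Consequently,
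\begin{equation}\label{eq:ls}
N=\min_{z'-z\in\ker Y}z'^T\Sigma^{-1}z',\qquad N+V'=\min_{z'-z\in\ker Y\cap\ker X}z'^T\Sigma^{-1}z',
\end{equation}
and likewise for the frozen filter. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto $(\ker Y)^\perp$ and $\ker Y\cap\ker X$. Then $\Pi=\Pi_1+\Pi_2$ is an orthogonal projection, $\bar{N}=\|\Pi_1z\|^2$, and $\bar{V}'=\|z\|^2-\|\Pi z\|^2$. Put $f=\Pi z_e$, which is $\Fi_t$-measurable. Let $s_k^0$ and $V^0$ be the values of $\bar{s}_k$ and $\bar{V}'$ when $z$ is replaced by $z_\xi$.

Assume for the rest of this step that $\Lambda\le\eta$. By Eq.~\eqref{eq:close}, $e^{-\eta}\bar{\Sigma}\preceq\Sigma\preceq e^\eta\bar{\Sigma}$, so $N\ge(1-4\eta)\|\Pi_1z\|^2$. Take $z'=z-\Pi_2z$ in the second minimum of Eq.~\eqref{eq:ls}. The two weights have the same first block, and $e^\eta-1\le2\eta$. Hence
\[
N+V'\le\|z\|^2-\|\Pi_2z\|^2+4\eta\big(\|z_\xi\|^2+\|\Pi_2z\|^2\big).
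\]
Subtract the bound on $N$ and expand $\|\Pi z\|^2=\|f\|^2+2\langle f,z_\xi\rangle+\|z_\xi\|^2-V^0$. The result is
\begin{equation}\label{eq:Vfine}
V'-V\le V^0+8\eta|\xi|^2-(1-4\eta)\big(\|f\|^2+2\langle f,z_\xi\rangle\big).
\end{equation}
It is essential that no error term of size $\eta V$ appears here.

Next, write $e_k=(X_k-\Omega Y)z$ and $\bar{e}_k=(X_k-\bar{\Omega}Y)z$. The matrices $\Omega$ and $\bar{\Omega}$ use only the measurements up to time $k$, and are optimal among such matrices for $\Sigma$ and $\bar{\Sigma}$ respectively. Orthogonality and optimality give
\[
\bar{P}_k+(\Omega-\bar{\Omega})Y\bar{\Sigma}Y^T(\Omega-\bar{\Omega})^T=(X_k-\Omega Y)\bar{\Sigma}(X_k-\Omega Y)^T\preceq e^\eta P_k\preceq e^{2\eta}\bar{P}_k .
\]
Since $\bar N=(Yz)^T(Y\bar\Sigma Y^T)^{-1}Yz$, it follows that $|e_k-\bar{e}_k|^2\le C\eta\tau\bar{N}$. Therefore
\[
\sum|s_k-\bar{s}_k|^2\le C\eta L\tau\bar N\le C\eta L\tau(\|f\|^2+|\xi|^2).
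\]
Eq.~\eqref{eq:sN}, applied to the frozen response to $z_e$, gives $\sum|\bar{s}_k-s_k^0|^2\le C\tau\|f\|^2$. Inserting both bounds in Eq.~\eqref{eq:tau}, and using $\log(1+x)\le x$, we obtain
\begin{equation}\label{eq:Jfine}
(1+\gamma Bm)\frac{J}{\gamma}\le-\frac{aL}{2}+C_0\Big(\|f\|^2+\frac{|\xi|^2}{L}+\frac{L+|\xi|^2+\sum|s_k^0|^2}{\tau}\Big),
\end{equation}
after enlarging $C_0$. Now fix $A=4C_0$ and absorb it in the constants $C$.

\emph{Step 3: the drift for large $\tau$.} Define
\[
U=\begin{cases}-\|f\|^2/2-2\langle f,z_\xi\rangle,&\|f\|^2\le16\sigma^2L,\\ 4|\xi|^2-4\sigma^2L,&\text{otherwise.}\end{cases}
\]
In both cases $U\ge-\|f\|^2/2-2\langle f,z_\xi\rangle$, $|U|\le C(L+|\xi|^2)$ and $\E_tU\le0$. By Eqs.~\eqref{eq:Delta},~\eqref{eq:Vfine} and~\eqref{eq:Jfine}, $\Delta\le\Xi_1$ on $\{\Lambda\le\eta\}$, wherein
\[
\Xi_1=1-\frac{aL}{2}+A(1-4\eta)U+C\Big(V^0+\frac{|\xi|^2}{L}+\frac{L+|\xi|^2+\sum|s_k^0|^2}{\tau}\Big).
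\]
This variable involves only the frozen filter and is defined on the whole probability space. By Eqs.~\eqref{eq:sN} and~\eqref{eq:energy}, $|\Xi_1|\le C(L+|\xi|^2)$. The conditional covariance of $\xi$ is at most $\sigma^2\I$, so
\[
\E_tV^0\le\sigma^2n,\qquad \E_t\sum|s_k^0|^2\le\sigma^2\G(t,L,P,\Theta).
\]
Hence there is $\tau_*=\tau_*(L)$ such that $\E_t\Xi_1\le-aL/2+C(1+\bar{\G}(L))$ on $\{\tau\ge\tau_*\}$. By Proposition~\ref{prop:gain}, $L$ can be fixed so that this is at most $-2$.

On $\{\tau\ge\tau_*\}$, set $\Xi=\max\{\Xi_1,\ C(L+|\xi|^2)-B\eta\}$. By Eq.~\eqref{eq:crude}, $\Delta\le\Xi$ also when $\Lambda>\eta$. Furthermore,
\[
\E_t\Xi\le-2+\E_t\big(C(L+|\xi|^2)-B\eta\big)_+\le-1
\]
for a sufficiently large constant $B$, by Assumption~\ref{as:noise}.

\emph{Step 4: the drift for bounded $\tau$.} On $\{\tau<\tau_*\}$, set $\Xi=C(L+|\xi|^2)-c\min(V,V_*)/\tau_*$. Then $\Delta\le\Xi$ by Eq.~\eqref{eq:crude}. For a large constant $V_*$, we have $\E_t\Xi\le-1$ whenever $V\ge V_*$. In the remaining case, $\tau<\tau_*$ and $V<V_*$, so $\Ly_t\le\Ly_*:=2\log\tau_*+AV_*$.
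\end{proof}

\subsection{Boundedness of the state estimation error}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:det},~\ref{as:noise} and~\ref{as:struct} hold, let the step sizes satisfy Eq.~\eqref{eq:steps}, and let $\Theta_k$ be admissible. There is $c_*>0$, depending only on the system, $\K$, $\epsilon$, $a$, $b$ and $\sigma$, such that the following statements hold for every initial condition.
\begin{enumerate}
\item If $r\ge1$ and $r\gamma_\infty<c_*$, then
\[
\sup_k\E\big(\|\Qh_k\|^r+\|\Rh_k\|^r+|x_k-\hat{x}_k|^{2r}\big)<\infty .
\]
In particular, all moments are bounded if $\gamma_k\to0$.
\item If $\sum_k\gamma_k^2<\infty$, then almost surely $\sup_k\|\Theta_k\|<\infty$, and there are random constants $C'<\infty$ and $\rho'<1$ such that
\[
\big\|(\I-K_kH_k)F_k\cdots(\I-K_{j+1}H_{j+1})F_{j+1}\big\|\le C'(\rho')^{k-j}\qquad\text{for all }k>j.
\]
\end{enumerate}
\end{thm}
\begin{proof}
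Since $\E_t\exp(|\xi|^2/\sigma^2)\le2^L$, there are constants $\beta_0,C_2$ such that the variable of Proposition~\ref{prop:drift} satisfies $\E_te^{\beta\Xi}\le1+\beta\E_t\Xi+C_2\beta^2$ for $0<\beta\le\beta_0$. Decrease $\beta_0\le1$ so that $C_2\beta_0\le1/2$ and $2A\beta_0\le\sigma^{-2}$. Put $c_*=\min(\gamma_*,\beta_0/8)$ and choose $t_0\ge k_0$ with $r\gamma_{t_0}\le c_*$. Taking $\beta=8r\gamma_t$ and separating the cases $\Ly_t>\Ly_*$ and $\Ly_t\le\Ly_*$ gives
\[
\E e^{8r\Ly_{t+L}}\le(1-\beta/2)\,\E e^{8r\Ly_t}+C_3\beta,
\]
with $C_3$ independent of $t$. The expectation at $t_0$ is finite by the Cauchy--Schwarz inequality. Indeed, $e^{8r\Ly_{t_0}}\le\tau_{t_0}^{16r}\exp(A\beta_0V_{t_0})$, the variable $\tau_{t_0}$ has all moments by Eq.~\eqref{eq:finite}, and $V_{t_0}\le V_0+\sum_{k\le t_0}|\xi_k|^2$. So $\E\tau_t^{8r}$ is bounded along $t_0+L\mathbb{N}$. It is bounded for all $t\ge t_0$, because $\tau_k\le2\tau_{t+L}$ within a window.

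Let $\bar{\tau}_{j,k}$ be the arithmetic mean of $\tau_j,\ldots,\tau_{k-1}$. Put $\zeta_{t_0}=V_{t_0}$ and $\zeta_j=2|\xi_j|^2$ for $j>t_0$. Iterating Eq.~\eqref{eq:contract}, and using $\sum_{i=j}^{k-1}\tau_i^{-1}\ge(k-j)/\bar{\tau}_{j,k}$, gives
\[
V_k\le\zeta_k+\sum_{j=t_0}^{k-1}e^{-c(k-j)/\bar{\tau}_{j,k}}\zeta_j\le\zeta_k+C\sum_{j=t_0}^{k-1}\frac{\bar{\tau}_{j,k}^2\,\zeta_j}{(k-j)^2}.
\]
By the inequalities of H\"older and Minkowski, $\E V_k^{2r}$ is bounded. Since $|e_k|^2\le C\tau_kV_k$, the first statement follows.

For the second, let $\Phi_t=(\Ly_t-\Ly_*)_+^2$. The inequality $(x+y)_+^2\le x_+^2+2x_+y+y^2$ and Proposition~\ref{prop:drift} give $\E_t\Phi_{t+L}\le\Phi_t+C_4\gamma_t^2$. Thus $\Phi_t+C_4\sum_{j\ge t}\gamma_j^2$ is a nonnegative supermartingale along $t_0+L\mathbb{N}$, and $\sup_k\tau_k<\infty$ almost surely. On such a path $P_k$ is bounded, and so is $P_k^{-1}=(P_k^-)^{-1}+H_k^T\Rh_k^{-1}H_k$. Apply Eq.~\eqref{eq:contract} to the realized sequence $\Theta_k$, with zero noise and an arbitrary error at time $j$. This gives the exponential bound.
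\end{proof}

\section{A Divergent Example}\label{sec:div}

Consider Eq.~\eqref{eq:sys} with $n=2$, $p=1$, independent standard Gaussian noises, and
\begin{equation}\label{eq:example}
(F_k,H_k)=\begin{cases}
\big(\diag(0,\tfrac1{50}),\ [0\ \ 0]\big),&k\equiv0,\\
\big(\diag(20,1),\ [0\ \ 1]\big),&k\equiv1,\\
\big(\diag(1,0),\ [1\ \ 0]\big),&k\equiv2,
\end{cases}
\end{equation}
wherein congruences are modulo $3$. Without noise, three consecutive measurements determine the state, so the system is uniformly observable. It is uniformly controllable because $Q=\I$. Any three consecutive $F_k$ multiply to zero, so even the estimate $\hat{x}_k=0$ has bounded mean square error. The filter uses the correct value $\Rh_k=1$ and the full matrix form of Eq.~\eqref{eq:Qrule},
\begin{equation}\label{eq:full}
\Qh_{k+1}=(1-\gamma_{k+1})\Qh_k+\gamma_{k+1}(\I+d_kd_k^T).
\end{equation}
If $\Qh_0\succeq\I$, this filter never underestimates either noise covariance.

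\begin{thm}\label{thm:div}
Let the step sizes satisfy Eq.~\eqref{eq:steps} and $\gamma_k\le1/20$, and put $\Gamma_k=\sum_{j\le k}\gamma_j$, which tends to infinity. Let $P_0\succ0$ be diagonal and let $\Qh_0\succeq\I$ be non-diagonal. Then there is $c>0$ such that, almost surely,
\[
\liminf_{k\to\infty}\frac{\log\|\Qh_k\|}{\Gamma_k}\ge c,\qquad \limsup_{k\to\infty}\frac{\log|x_k-\hat{x}_k|}{\Gamma_k}\ge c .
\]
Moreover, $\E|x_k-\hat{x}_k|^2\to\infty$ along $k\equiv1$.
\end{thm}
\begin{proof}
After a change of sign of the first coordinate, assume $(\Qh_0)_{12}>0$. Each $d_k$ is a multiple of a column of $P_k^-$. By induction, the off-diagonal entries of $\Qh_k$, $P_k^-$ and $P_k$ stay positive. Put
\[
q_k=(\Qh_k)_{22}\ge1,\qquad \alpha_k=\frac{(\Qh_k)_{12}}{q_k},\qquad D_k=|d_{k,2}|,\qquad u_k=\frac{\gamma_{k+1}}{(1-\gamma_{k+1})q_k}.
\]
Then $q_k\le\frac{20}{19}q_{k+1}$, $u_k\le\frac1{19}$ and $u_{k+1}\le\frac{20}{19}u_k$. Below, $k\ge4$.

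\emph{Step 1: direction of the corrections.} Write $d_{k,1}=m_k\alpha_kd_{k,2}$, wherein $m_k\alpha_k$ is the ratio of the entries of $K_k$. If $k\equiv0$, then $d_k=0$ and we put $m_k=1$. If $k\equiv2$, then $m_k\alpha_k=(P_k^-)_{11}/(\Qh_k)_{12}\ge\alpha_k$, because $\det\Qh_k>0$. If $k\equiv1$, then $(\Qh_k)_{12}=(1-\gamma_k)(\Qh_{k-1})_{12}$ and $(P_{k-2})_{22}\le q_{k-2}$. Therefore
\begin{align*}
(P_k^-)_{12}&=(\Qh_k)_{12}+20(\Qh_{k-1})_{12}\in[21\alpha_kq_k,\ 23\alpha_kq_k],\\
(P_k^-)_{22}&=q_k+q_{k-1}+(P_{k-2})_{22}/2500\in[\max(2,q_k),\ 2.1\,q_k].
\end{align*}
So $10\le m_k\le23$ and $\frac23|\nu_k|\le D_k\le|\nu_k|$ for $k\equiv1$.

\emph{Step 2: a supermartingale.} Eq.~\eqref{eq:full} gives
\begin{equation}\label{eq:ratio}
\frac{\alpha_k}{\alpha_{k+1}}=\frac{1+u_k+u_kD_k^2}{1+u_km_kD_k^2}\le(1+u_k)\frac{1+u_kD_k^2}{1+u_km_kD_k^2}\le1+u_k .
\end{equation}
Let $k\equiv1$. Given $\Fi_{k-1}$, the innovation $\nu_k$ is Gaussian with variance $2$. Thus $D_k^2$ stochastically dominates $Z=\frac89\chi_1^2$, and the Cauchy--Schwarz inequality gives
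\[
\E_{k-1}\frac{1+u_kD_k^2}{1+u_km_kD_k^2}\le1-9u_k\,\E\frac{Z}{1+\frac{10}{19}Z}\le1-\frac{9u_k(\E Z)^2}{\E Z+\frac{10}{19}\E Z^2}=1-\frac{456}{137}u_k\le1-3.3u_k .
\]
Since $u_k+u_{k+1}+u_{k+2}\le3.2u_k$, Eq.~\eqref{eq:ratio} yields $\E_{k-1}[\alpha_k/\alpha_{k+3}]\le e^{-u_k/10}$. Hence
\[
\frac{\alpha_4}{\alpha_k}\exp\Big(\frac1{10}\sum_{4\le j<k,\ j\equiv1}u_j\Big),\qquad k\equiv1,
\]
is a nonnegative supermartingale, and is almost surely bounded. Using Eq.~\eqref{eq:ratio} for the other $k$, there is a finite random $M$ with
\begin{equation}\label{eq:alpha}
\alpha_k\ge M^{-1}\exp\Big(\frac1{32}\sum_{j<k}u_j\Big)\qquad\text{for all }k.
\end{equation}

\emph{Step 3: $q_k$ is bounded on average.} For $k\equiv1$, we have $\nu_k=y_k-d_{k-2,2}/50$. For $k\equiv2$, we have $\nu_k=y_k-d_{k-1,1}$ and $\alpha_kD_k\le|d_{k,1}|\le|\nu_k|$. Since $23\alpha_{k-1}\le25\alpha_k$,
\[
D_k\le|y_k|+D_{k-2}/50\quad(k\equiv1),\qquad D_k\le|y_k|/\alpha_k+25D_{k-1}\quad(k\equiv2).
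\]
The gain around this loop is $1/2$, $\alpha_k^{-1}\le M$, and the step sizes do not increase. It follows that
\begin{equation}\label{eq:Dsum}
\sum_{j<k}\gamma_{j+1}D_j^2\le O(1)+C(1+M^2)\sum_{j<k}\gamma_jy_j^2 .
\end{equation}
Within each residue class, the $y_j$ with $j\ge3$ are independent and identically distributed Gaussians. Since $\gamma_j/\Gamma_j\le1/j$, Kolmogorov's strong law shows that the last sum is eventually at most $C\Gamma_k$. Summing $q_{j+1}-q_j=\gamma_{j+1}(1+D_j^2-q_j)$ gives $\sum_{j<k}\gamma_{j+1}q_j\le C(1+M^2)\Gamma_k$ for large $k$. By the Cauchy--Schwarz inequality,
\[
\sum_{j<k}u_j\ge\frac{\Gamma_k^2}{\sum_{j<k}\gamma_{j+1}q_j}\ge\frac{c\,\Gamma_k}{1+M^2}.
\]
By Eq.~\eqref{eq:alpha}, $\alpha_k\to\infty$. Eq.~\eqref{eq:Dsum} then holds with $M$ replaced by $1$, and repeating the argument gives $\liminf_k\Gamma_k^{-1}\log\alpha_k\ge c$ with a deterministic $c$.

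\emph{Step 4: the error.} Clearly $\|\Qh_k\|\ge\alpha_k$. For $k\equiv1$, the first entry of $K_k$ is at least $6\alpha_k$. Given $\Fi_{k-1}$, the error $e_{k,1}$ is thus Gaussian with standard deviation at least $6\alpha_k$. By the conditional Borel--Cantelli lemma, $|e_k|\ge\alpha_k$ infinitely often. By Fatou's lemma, $\E|e_k|^2\ge\E\alpha_k^2\to\infty$ along $k\equiv1$.
\end{proof}

The divergence is at least exponential for a constant step size, and at least polynomial for $\gamma_k=1/(k+20)$. With the latter steps, discarding the off-diagonal entry of $\Qh_k$ gives a filter to which Theorem~\ref{thm:main} applies. On the same system, that filter has bounded moments of every order and is exponentially stable almost surely.

\section{Conclusion}\label{sec:conc}

A floor on the noise covariance estimates has been shown to suffice for the stability of admissible, slowly adapting Kalman filters in two situations. One is diagonal or polyhedral adaptation on a tame, uniformly detectable system. The other is full matrix adaptation on an observable time-invariant system with one output. For full matrices on a periodic system, a floor does not suffice, even if the plant is stable and the noise is never underestimated.

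The results concern stability only. Convergence to the true covariances is not claimed, and several of the rules covered are biased. The threshold $c_*$ comes from a compactness argument and is not explicit, although it imposes no restriction when $\gamma_k\to0$. Sliding window rules and the original Sage--Husa rule with indefinite increments need not satisfy Eq.~\eqref{eq:A1} and are not covered. An explicit threshold, and the behavior of the full matrix rules on observable time-invariant systems with several outputs, are left for future work.

\begin{thebibliography}{99}

\bibitem{kalman} R.~E. Kalman. A new approach to linear filtering and prediction problems. \emph{J. Basic Eng.}, 82:35--45, 1960.

\bibitem{survey} J.~Dun\'ik, O.~Straka, O.~Kost, and J.~Havl\'ik. Noise covariance matrices in state-space models: a survey and comparison of estimation methods, Part I. \emph{Int. J. Adapt. Control Signal Process.}, 31:1505--1543, 2017.

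\bibitem{mda} J.~Dun\'ik, O.~Kost, and O.~Straka. Design of measurement difference autocovariance method for estimation of process and measurement noise covariances. \emph{Automatica}, 90:16--24, 2018.

\bibitem{sage} A.~P. Sage and G.~W. Husa. Adaptive filtering with unknown prior statistics. In \emph{Proc. Joint Automatic Control Conference}, pages 760--769, 1969.

\bibitem{myers} K.~Myers and B.~Tapley. Adaptive sequential estimation with unknown noise statistics. \emph{IEEE Trans. Automat. Control}, 21:520--523, 1976.

\bibitem{mohamed} A.~H. Mohamed and K.~P. Schwarz. Adaptive Kalman filtering for INS/GPS. \emph{J. Geodesy}, 73:193--203, 1999.

\bibitem{akhlaghi} S.~Akhlaghi, N.~Zhou, and Z.~Huang. Adaptive adjustment of noise covariance in Kalman filter for dynamic state estimation. arXiv:1702.00884, 2017.

\bibitem{sarkka09} S.~S\"arkk\"a and A.~Nummenmaa. Recursive noise adaptive Kalman filtering by variational Bayesian approximations. \emph{IEEE Trans. Automat. Control}, 54:596--600, 2009.

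\bibitem{sarkka13} S.~S\"arkk\"a and J.~Hartikainen. Variational Bayesian adaptation of noise covariances in non-linear Kalman filtering. arXiv:1302.0681, 2013.

\bibitem{anderson} B.~D.~O. Anderson and J.~B. Moore. Detectability and stabilizability of time-varying discrete-time linear systems. \emph{SIAM J. Control Optim.}, 19:20--32, 1981.

\bibitem{dong} X.~Dong, G.~Battistelli, L.~Chisci, and Y.~Cai. A variational Bayes moving horizon estimation adaptive filter with guaranteed stability. arXiv:2110.04817, 2021.

\bibitem{pezzella} M.~Pezzella, L.~Cimorelli, L.~D'Amore, and S.~Cuomo. Adaptive Kalman filtering for streamflow models with application to the Camastra basin. arXiv:2611.04922, 2026.

\bibitem{reimann} H.~Reimann and S.~Reich. Robust ensemble Kalman filtering under observation noise misspecification. arXiv:2605.26881, 2026.

\bibitem{tong} X.~T. Tong, A.~J. Majda, and D.~Kelly. Nonlinear stability of the ensemble Kalman filter with adaptive covariance inflation. arXiv:1507.08319, 2015.

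\bibitem{moghe} R.~Moghe, M.~R. Akella, and R.~Zanetti. Riemannian trust-region based adaptive Kalman filter with unknown noise covariance matrices. arXiv:2104.12035, 2021.

\bibitem{stewart} G.~W. Stewart. On scaled projections and pseudoinverses. \emph{Linear Algebra Appl.}, 112:189--193, 1989.

\bibitem{todd} M.~J. Todd. A Dantzig--Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. \emph{Oper. Res.}, 38:1006--1018, 1990.

\bibitem{hajek} B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Adv. Appl. Probab.}, 14:502--525, 1982.

\bibitem{kelly} D.~Kelly, A.~J. Majda, and X.~T. Tong. Concrete ensemble Kalman filters with rigorous catastrophic filter divergence. \emph{Proc. Natl. Acad. Sci. USA}, 112:10589--10594, 2015.

\end{thebibliography}

\end{document}
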